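# Sub-√T Regret and an Exact Integral Test for Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation with i.i.d. requests from an unknown distribution, measuring regret against the best allocation in hindsight. The minimax regret is of order $\sqrt T$, but the distributions that attain it change with the horizon $T$. For a fixed distribution, regret $o(\sqrt T)$ has been known only under conditions such as finite support, non-degeneracy, or polynomial growth. We remove these conditions. One policy has regret $o(\sqrt T)$ on *every* bounded instance, under hard budgets or with a concave Lipschitz objective. The same policy satisfies $\sum_T \mathrm{Reg}(T)/(T^{3/2}\log\log T)\le C$, where $C$ does not depend on the distribution. Both guarantees are sharp, even for online linear programming with two resources and a known distribution. In particular, for nonincreasing $\rho$, some instance forces regret $\rho(T)\sqrt T$ at all large horizons if and only if $\sum_T\rho(T)/(T\log\log T)<\infty$.

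## 1 Introduction

Advertising platforms, airlines, and cloud providers commit scarce resources to requests before seeing future demand. In the standard model, $T$ requests are drawn independently from an unknown distribution. Each offers a menu of reward and consumption pairs, and the learner must choose from it immediately. Regret is the expected gap between the learner's reward and that of the best allocation in hindsight.

Simple policies guarantee regret $O(\sqrt T)$ (Agrawal and Devanur, 2015; Balseiro et al., 2023), and this rate is minimax optimal (Arlotto and Gurvich, 2019). However, the lower bound uses a request type of probability about $T^{-1/2}$, so it concerns a different distribution at each horizon. A large literature obtains smaller regret for fixed distributions that are suitably regular. Regularity does matter: fixed distributions can force every exponent below $1/2$ (Besbes et al., 2024; Zhang, 2026).

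This leaves a basic question. *Is there a single distribution on which regret of order $\sqrt T$ is unavoidable? If not, how close to $\sqrt T$ can a single distribution come?* Chen and Wang (2025) leave irregular distributions in general online linear programming open, and note that they require a new algorithm. The difficulty is that optimal resource prices need not be unique. Sampling noise then moves the estimated prices by a constant amount, and the usual re-solving policy can lose $\Omega(\sqrt T)$ on a fixed instance.

We answer both parts of the question, assuming only that requests are i.i.d. and bounded.

### 1.1 Our Contributions

- **Regret $o(\sqrt T)$ on every instance.** Section 4 gives a policy that does not know the distribution and has regret $o(\sqrt T)$ on every fixed instance. Menus may be arbitrary compact sets. We need no density, margin, or uniqueness condition. The result covers hard budgets and concave Lipschitz objectives.

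- **A distribution-free bound across horizons.** The same policy satisfies
$$\sum_{T\ge16}\frac{\mathrm{Reg}(T)}{T^{3/2}\log\log T}\le C .$$
Hence every instance has infinitely many horizons along which the regret is $o(\sqrt T/\log T)$.

- **Matching lower bounds.** Section 5 shows that any prescribed rate $o(\sqrt T)$ can be forced infinitely often. It also shows that the series above gives an exact test for the rates that can be forced at all large horizons. For example, $\sqrt T/(\log T\,(\log\log T)^\gamma)$ can be forced in this sense if and only if $\gamma>0$.

The upper bounds come from one monotone quantity. Consider the value of absorbing a fixed displacement over $c$ rounds. Once the baseline reward is subtracted, this value is bounded and nondecreasing in $c$. Up to a small error, the normalized regret at horizon $T$ is controlled by its increase over a short range of scales. A bounded monotone function cannot increase much over many such ranges.

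## 2 Related Work

Table 1 lists the closest guarantees. Within their own classes, the structured results give faster rates than ours, and several hold uniformly over budgets. Our results concern all distributions, with a fixed budget per round.

**Table 1.** Regret against the hindsight optimum.

| Work | Distribution known | Conditions beyond boundedness | Regret |
|---|---|---|---|
| Balseiro et al. (2023) | No | None | $O(\sqrt T)$ |
| Vera and Banerjee (2021) | Yes | Finitely many types | $O(1)$ |
| Gao et al. (2025) | No | Unique dual solution, error bound of order $\gamma$ | $\tilde O(T^{(\gamma-1)/(2\gamma-1)})$, including violation |
| Chen and Wang (2025) | Yes | Gap-free rewards, mass exponent $\beta$ | $\tilde O(T^{1/2-1/(2+2\beta)})$ |
| Zhang (2026) | Yes | Finitely many consumption directions, mass exponent $p$ | $\tilde O(T^{1/2-1/(2p)})$ |
| **This paper** | No | None | $o(\sqrt T)$, with an exact integral test |

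**Allocation under degeneracy.** Reiman and Wang (2008) obtain $o(\sqrt T)$ for finitely many known types by re-optimizing once. Our final block uses this idea. Li and Ye (2022) and Jiang et al. (2025) obtain polylogarithmic regret for regular continuous distributions. Besbes et al. (2024) move acceptance thresholds toward gaps in the reward distribution, and also propose choosing actions by simulating future demand. Our smoothed objective is related to both ideas, but it must be learned and cannot rely on identifiable gaps. Their lower bounds exploit requests that are too close to the hindsight cutoff to classify in advance. Ours additionally exploits uncertainty about the *direction* of a two-dimensional surplus, which produces the factor $\log\log T$.

**Rates for a fixed distribution.** Excess risk $o(n^{-1/2})$ without margin conditions is known in policy learning (Luedtke and Chambaz, 2020), classification (Hanneke and Xu, 2025), and stochastic convex optimization (Hinder and Jiang, 2026). Whitehouse et al. (2026) refit a policy on every prefix of the data and sum the expected errors to a quantity below the sampling noise. We use the same accounting. In allocation, the errors must be measured at prices that depend on future requests.

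**Other tools.** Solving a program that includes the current request, and then playing that request's share, is due to Kesselheim et al. (2014). We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and the dual descent method of Balseiro et al. (2023). Bounding the number of bad scales through a monotone quantity is the principle of quantitative differentiation (Cheeger, 2012).

## 3 Background and Notation

Menus $A_1,\dots,A_T$ are i.i.d. nonempty compact subsets of $\mathbb R^d$ with law $P$. In round $t$, the learner sees $A_t$ and chooses $v_t\in A_t$, possibly at random. It knows $T$ but not $P$. We write $|\cdot|$ for the Euclidean and operator norms, and set
$$K_t:=\frac1t\sum_{i\le t}\operatorname{conv}A_i .$$
We consider two kinds of instance.

**Assumption 1 (Concave instance).** The menus lie in the unit ball, and $f:\mathbb R^d\to\mathbb R$ is a known concave 1-Lipschitz function. We set $\mathrm{ALG}:=Tf(T^{-1}\sum_tv_t)$ and $\mathrm{OPT}:=T\max_{K_T}f$.

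**Assumption 2 (Budget instance).** The menus lie in $[0,1]\times[0,1]^m$ and contain $0$. A point $(r,a)$ has reward $r$ and consumption $a$. Total consumption must be at most $Tb$ on every sample path, where $b\in(0,1]^m$ is known. Here $\mathrm{ALG}$ is the total reward and $\mathrm{OPT}:=T\max\{r:(r,a)\in K_T,\ a\le b\}$.

Online linear programming is the budget instance with menus $\{0,(r_t,a_t)\}$. In both settings, $\mathrm{OPT}\ge\mathrm{ALG}$ and $\mathrm{Reg}(T):=\mathbb E[\mathrm{OPT}-\mathrm{ALG}]$. The instance, $(P,f)$ or $(P,b)$, does not change with $T$.

Let $h_A(\lambda):=\max_{v\in A}\langle\lambda,v\rangle$, let $h_t$ be the support function of $K_t$, and let $h:=\mathbb E h_A$. The *mean menu* $K$ is the compact convex set with support function $h$. Every point of $K$ equals $\mathbb E\,x(A)$ for a measurable selection $x(A)\in\operatorname{conv}A$ (Molchanov, 2017, Section 2.1). All maximizers below are chosen measurably.

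## 4 A Policy with Sub-√T Regret

We begin with concave instances. The policy runs two long learning blocks, followed by a short block that corrects the accumulated imbalance. While learning, it looks for an allocation that performs well after a random displacement, given that a small amount of correction will be available later.

Let $\nu$ be the probability measure on $\mathbb R^d$ with density proportional to $e^{-|y|}$. For $T$ below an absolute constant, the policy may take any feasible actions.

> **Algorithm 1.** Set $\delta:=(\log T)^{-4}$, $n:=\lfloor(1-3\delta)T/2\rfloor$, $N:=2n$, and $\tau:=T-N$. Split the horizon into blocks of lengths $n,n,\tau$. Number the rounds of each block from $t=1$. Form $K_t$ from that block's menus only, including the current one.
>
> 1. *Targets in the two learning blocks.* Maximize $f$ over $K_t$, and write the maximizer as $z^0_t=t^{-1}\sum_{i\le t}x^0_{t,i}$ with $x^0_{t,i}\in\operatorname{conv}A_i$. Let $\Sigma_t$ be the empirical covariance of these $t$ points. Define
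> $$g_t(x):=(1+\delta)\max_{z\in K_t}f\Big(\frac{x+\delta z}{1+\delta}\Big),\qquad z_t\in\arg\max_{z\in K_t}\int g_t\big(z+t^{-1/2}\Sigma_t^{1/2}y\big)\,\nu(dy).$$
> 2. *Targets in the final block.* Let $S$ be the sum of the first $N$ actions, and take $z_t\in\arg\max_{z\in K_t}f((S+\tau z)/T)$.
> 3. *Actions.* Write $z_t=t^{-1}\sum_{i\le t}x_{t,i}$ with $x_{t,i}\in\operatorname{conv}A_i$. Using fresh randomness, play a point $v_t\in A_t$ with mean $x_{t,t}$.

Ties are broken symmetrically. We sort the menus in a fixed measurable order before solving, and assign identical menus the average of their points.

**Theorem 4.1.** *For every concave instance, there is a measure $\mu$ on $(0,\infty)$ of total mass at most one such that Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C\sqrt T\left\{\mu\Big(\Big[\frac{T}{\log^{17}T},\,T\Big]\Big)+\frac1{\log^2T}\right\}\qquad\text{for all }T\ge3.\tag{1}$$
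*The constant $C$ depends only on $d$.*

We outline the argument here. Appendices A and B contain the proof.

*Proof sketch.* Normalize $\max_Kf=0$ and let $W_c(u):=c\max_{z\in K}f(z+u/c)$. This is the value of absorbing a displacement $u$ over $c$ rounds. If $\Xi$ is the total sampling noise, the hindsight optimum is at most about $W_{2T}(\Xi)$. A policy that knows $P$ and postpones all corrections to the final block earns about $W_\tau(\Xi)$. After dividing by $\sqrt T$, the difference is controlled by an increment of a bounded monotone function. That function defines $\mu$.

For the learner, the shortfall of $z_t$ is a nonnegative function of the displacement. The choice of $z_t$ makes its $\nu$-average small. We assign round $t$ a share of $\Xi$ proportional to $t^{-1/2}$. The other learning block contributes noise independent of $z_t$, so after a Gaussian approximation the conditional law of this share is dominated by a multiple of $\nu$. The average bound therefore controls the actual loss. The remaining errors are nearly orthogonal to all nearly optimal prices, so they cost little to correct. ∎

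### 4.1 Enforcing Hard Budgets

Divide all rewards, consumptions, and budgets by $\sqrt{m+1}$, so that the menus lie in the unit ball. Put $b_{\min}:=\min_ib_i$ and
$$f(r,a):=\frac{b_{\min}}8\,r-\frac12\max_i(a_i-b_i)_+ .\tag{2}$$
Run the two learning blocks with this objective, replacing any infeasible recommendation by $0$. Let $S=(S^r,S^a)$ be the sum of the recommended actions. If $Tb-S^a\ge\tau b/2$, run dual descent (Lemma C.1) on the remaining budget in the final block. Otherwise, play $0$ in that block.

**Theorem 4.2.** *On every budget instance, this policy is feasible and satisfies (1) for some measure $\mu$ of mass at most one. The constant $C$ depends only on $m$ and $b_{\min}$.*

The proof is in Appendix C.

### 4.2 Regret Across Horizons

The measure in (1) does not depend on $T$. This has three consequences.

**Corollary 4.3.** *On every concave or budget instance, the corresponding policy satisfies*
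$$\mathrm{Reg}(T)=o(\sqrt T),\qquad\sum_{T\ge16}\frac{\mathrm{Reg}(T)}{T^{3/2}\log\log T}\le C,\qquad\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)\log T}{\sqrt T}=0 .$$
*The constant depends only on $d$, or only on $m$ and $b_{\min}$.*

*Proof.* The first claim holds because $\mu$ is finite and $T/\log^{17}T\to\infty$.

For the second, $\sum_T1/(T\log^2T)$ converges. By Tonelli's theorem, it remains to bound
$$\sum_{T\ge16:\ T/\log^{17}T\le x\le T}\frac1{T\log\log T}$$
uniformly in $x$. For bounded $x$, only boundedly many $T$ occur. For large $x$, every such $T$ is at most $x^2$, and hence lies in $[x,x(2\log x)^{17}]$. The sum is then at most $(1+17\log(2\log x))/\log\log x$, which is bounded.

The third claim follows because $\sum_T1/(T\log T\log\log T)$ diverges. ∎

## 5 The Slowest Rates a Fixed Instance Can Force

Corollary 4.3 cannot be improved, even when there is nothing to learn. Let $\mathrm{Reg}^*(T)$ be the infimum of the regret over all feasible online policies, including those that know $P$.

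**Theorem 5.1.**

*(a) For every $R(T)=o(\sqrt T)$, some budget instance has $\mathrm{Reg}^*(T)\ge R(T)$ for infinitely many $T$.*

*(b) Let $\rho$ be positive and nonincreasing. Some budget instance has $\mathrm{Reg}^*(T)\ge\rho(T)\sqrt T$ for all large $T$ if and only if*
$$\sum_{T\ge16}\frac{\rho(T)}{T\log\log T}<\infty .\tag{3}$$

*In both parts, the instance can be taken to be an online linear program with two resources.*

Necessity of (3) is immediate from Corollary 4.3. Appendix D proves the remaining claims.

*Proof sketch.* High-value requests exactly exhaust both budgets in expectation, so they leave a random surplus of order $\sqrt T$. The surplus is best spent on lower-value requests whose consumption points in the same direction. Until the last $\varepsilon T$ rounds, this direction is uncertain by about $\sqrt\varepsilon$. An online policy must therefore accept badly aligned requests early, or choose from a much smaller supply late. Near the threshold in (3), the supply shrinks by a power of $\log T$. The resulting loss in quality accumulates over order $\log\log T$ dyadic scales. ∎

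**Remark 5.2.** Parts (a) and (b) describe different obstructions. At sparse horizons, $\mathrm{Reg}^*(T)/\sqrt T$ can tend to zero arbitrarily slowly. It cannot remain above any positive multiple of $1/\log T$ at all large horizons.

## 6 Conclusion

No fixed bounded instance of online resource allocation forces regret of order $\sqrt T$, and one learning policy improves on this rate for all instances. Condition (3) characterizes the monotone normalized rates that can be forced at every large horizon.

Several questions remain. Our constant grows quickly with the dimension, and our policy solves convex programs in every round. It would be useful to obtain the same guarantees with a first-order method and polynomial dependence on $d$. Our bound also retains the term $\sqrt T/\log^2T$ on regular instances, where specialized policies do much better. We do not know how to combine the two kinds of guarantee without further loss.

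## Appendix A: Duality and Sampling Bounds

In Appendices A and B, constants $C$ depend only on $d$. We assume that $T$ exceeds a large absolute constant, since otherwise the bound $\mathrm{Reg}(T)\le2T$ suffices. We write $\|Y\|_2:=(\mathbb E|Y|^2)^{1/2}$ and $s_t:=t^{-1/2}$. Adding a constant to $f$ changes neither the policy nor its regret, so we assume $\max_Kf=0$.

**Duality.** Let $\varphi(\lambda):=\sup_z\{f(z)-\langle\lambda,z\rangle\}$. This function is convex, lower semicontinuous, and infinite outside the unit ball. Moreover, $f(z)=\min_\lambda\{\langle\lambda,z\rangle+\varphi(\lambda)\}$. Minima over $\lambda$ always range over $\{\varphi<\infty\}$.

Put $D:=h+\varphi$. For $k\ge0$ and $c>0$, the minimax theorem gives
$$G(x;k,c):=(k+c)\max_{z\in K}f\Big(\frac{x+cz}{k+c}\Big)=\min_\lambda\{\langle\lambda,x\rangle+k\varphi(\lambda)+cD(\lambda)\}.\tag{4}$$
In particular, $\min D=0$. By (4), $G$ is 1-Lipschitz in $x$ and superadditive in $(x,k,c)$. Define
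$$W_c:=G(\cdot\,;0,c),\qquad g:=G(\cdot\,;1,\delta).$$
Then $W_c(u)$ is nondecreasing and concave in $c$, and $|W_c(u)|\le|u|$. Also, $W_c(su)=sW_{c/s}(u)$ for $s>0$.

Fix $z^*\in K$ with $f(z^*)=0$, and a selection $x^*$ with $\mathbb Ex^*(A)=z^*$. These choices do not depend on $T$. Set
$$\Sigma:=\operatorname{Cov}x^*(A),\qquad B:=\Sigma^{1/2},\qquad z_t^*:=\frac1t\sum_{i\le t}x^*(A_i)\in K_t,\qquad\xi_t:=z_t^*-z^* .$$
We have $|B|\le1$, $\|\xi_t\|_2\le s_t$, and $\langle\lambda,z^*\rangle+\varphi(\lambda)\ge0$ for every $\lambda$.

The first lemma identifies displacements that are cheap to absorb.

**Lemma A.1.** *Let $\Lambda:=\{\lambda:D(\lambda)\le\delta\}$. There is a $d\times d$ matrix $J$ with rows in $\Lambda$ such that, for all $c>0$ and $e\in\mathbb R^d$,*
$$W_c(e)\ge-\sqrt d\,|Je|-\frac{|e|^2}{4c\delta}.$$

*Proof.* The set $\Lambda$ is nonempty and compact. Choose from it a basis of its span with maximal volume. By Cramer's rule, every element of $\Lambda$ has coefficients in $[-1,1]$ in this basis. Use the basis vectors as rows of $J$, and fill any remaining rows with elements of $\Lambda$.

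If $\lambda\in\Lambda$, then $cD(\lambda)+\langle\lambda,e\rangle\ge-\sqrt d\,|Je|$. Otherwise, the same expression is at least $c\delta-|e|\ge-|e|^2/(4c\delta)$. ∎

**Lemma A.2.** *For a sample of $t\le T$ menus, there are nonnegative functions $H_t,\eta_t$ of the sample with $\|H_t\|_2\le C\sqrt{(\log T)/t}$ and $\|\eta_t\|_2\le C(\log T)/t$ such that, for all $z\in K_t$ and $u\in\mathbb R^d$,*
$$f(z)\le W_2(\xi_t)+\eta_t,\qquad|g(u)-g_t(u)|\le\delta H_t,\tag{5}$$
$$g(z+u)\le W_3(\xi_t+u)+\eta_t,\qquad g(z_t^*+u)\ge W_\delta(\xi_t+u).\tag{6}$$

*Proof.* Define
$$H_t:=\sup_{|\lambda|\le1}|h_t(\lambda)-h(\lambda)|,\qquad\eta_t:=\sup_{|\lambda|\le1}\big[h_t(\lambda)-\langle\lambda,z_t^*\rangle-2\{h(\lambda)-\langle\lambda,z^*\rangle\}\big]_+ .$$
For fixed $\lambda$, the variable $V:=h_A(\lambda)-\langle\lambda,x^*(A)\rangle$ lies in $[0,2]$. Hence $\mathbb Ee^{V/2}\le e^{\mathbb EV}$, and its sample mean exceeds $2\mathbb EV+x$ with probability at most $e^{-tx/2}$. Hoeffding's inequality gives $\mathbb P(|h_t(\lambda)-h(\lambda)|>x)\le2e^{-tx^2/2}$. The expressions inside both suprema are 6-Lipschitz in $\lambda$. A union bound over a $1/T$-net of size at most $(3T)^d$, followed by integration of the tails, proves the moment bounds.

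For $z\in K_t$, the definition of $\eta_t$ and the inequality $\langle\lambda,z^*\rangle+\varphi(\lambda)\ge0$ give
$$\langle\lambda,z\rangle+\varphi(\lambda)\le h_t(\lambda)+\varphi(\lambda)\le\langle\lambda,\xi_t\rangle+2D(\lambda)+\eta_t .$$
Also, $\langle\lambda,z_t^*\rangle+\varphi(\lambda)\ge\langle\lambda,\xi_t\rangle$. Substituting these into the dual formulas proves (6) and the first part of (5). Finally, $g_t$ has the same dual formula as $g$, with $h_t$ in place of $h$. ∎

**Lemma A.3.** *In any block, conditionally on earlier blocks, $\mathbb Ev_t=\mathbb Ez_t$, and $\mathbb E|\sum_t(v_t-z_t)|^2$ is at most the block length. In a learning block, for every fixed matrix $L$,*
$$\mathbb E\Big|L\sum_t\{v_t-x^*(A_t)-z_t+z_t^*\}\Big|^2\le\sum_t\mathbb E|L(v_t-x^*(A_t))|^2 .$$

*Proof.* Let $\mathcal G_t$ be generated by the unordered multiset $\{A_1,\dots,A_t\}$, together with the menus and rounding randomness of the later rounds of the block. Given $\mathcal G_t$, the menu $A_t$ is uniform on this multiset. Symmetry gives $\mathbb E[v_t\mid\mathcal G_t]=z_t$ and $\mathbb E[x^*(A_t)\mid\mathcal G_t]=z_t^*$.

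In either sum, the terms with index greater than $t$ are $\mathcal G_t$-measurable. The terms are therefore orthogonal. Conditional centering does not increase their second moments. ∎

The next lemma shows that all the allocations we consider look alike at nearly optimal prices, even if they are far apart in $\mathbb R^d$.

**Lemma A.4.** *In round $t$ of a learning block, the following hold.*

1. *$g_t(z_t)\ge(1+\delta)\max_{K_t}f-2ds_t$, and $\mathbb Eg(z_t)\ge-Cs_t$.*
2. *$\mathbb E|J(v_t-x^*(A_t))|^2\le C(\delta+s_t)$.*
3. *There is an orthogonal matrix $Q_t$, depending on $A_1,\dots,A_t$, such that $B_t:=\Sigma_t^{1/2}Q_t$ satisfies $\mathbb E|J(B_t-B)|^2\le C(\delta+s_t)$.*

*Proof.* The function $g_t$ is 1-Lipschitz, $|\Sigma_t^{1/2}|\le1$, and $\int|y|\,d\nu=d$. Smoothing therefore changes $g_t$ by at most $ds_t$. Comparing $z_t$ with $z_t^0$ proves the first inequality of part 1. The second follows from $\max_{K_t}f\ge f(z_t^*)\ge-|\xi_t|$, inequality (5), and $\delta\sqrt{\log T}\le1$.

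The point $(z_t+\delta z)/(1+\delta)$ that attains $g_t(z_t)$ is within $2\delta$ of $z_t$. Hence each $z\in\{z_t,z_t^0,z_t^*\}$ satisfies $f(z)\ge-|\xi_t|-2ds_t-2\delta$. For every row $\lambda$ of $J$, it follows that
$$\mathbb E[h_t(\lambda)-\langle\lambda,z\rangle]\le\mathbb E[h_t(\lambda)+\varphi(\lambda)-f(z)]=D(\lambda)-\mathbb Ef(z)\le C(\delta+s_t).\tag{7}$$
For $x\in\operatorname{conv}A$, the gap $h_A(\lambda)-\langle\lambda,x\rangle$ lies in $[0,2]$. For two such points, $|\langle\lambda,x-x'\rangle|$ is at most the sum of their gaps. Thus (7) and $\mathbb Ev_t=\mathbb Ez_t$ give
$$\mathbb E|J(v_t-x^*(A_t))|+\mathbb E\,\frac1t\sum_{i\le t}|J(x^0_{t,i}-x^*(A_i))|\le C(\delta+s_t).\tag{8}$$
Part 2 follows because the vectors in (8) are bounded.

By (8) and boundedness, $J\Sigma_tJ^\top$ is within $C(\delta+s_t)$, in expectation, of the empirical covariance of the vectors $Jx^*(A_i)$. That covariance is within $Cs_t$ of $J\Sigma J^\top$ in expectation. Take polar decompositions
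$$J\Sigma_t^{1/2}=(J\Sigma_tJ^\top)^{1/2}O_1,\qquad JB=(J\Sigma J^\top)^{1/2}O_2,$$
with $O_1,O_2$ orthogonal, and put $Q_t:=O_1^\top O_2$. Positive semidefinite matrices satisfy $|M_1^{1/2}-M_2^{1/2}|^2\le|M_1-M_2|$. Hence $|J(B_t-B)|^2\le|J(\Sigma_t-\Sigma)J^\top|$, which proves part 3. ∎

## Appendix B: Proof of Theorem 4.1

We first define $\mu$, then bound the contribution of one round, and finally sum the contributions.

**The measure.** The function $\psi(c):=\int W_c(By)\,\nu(dy)$ is continuous and nondecreasing on $(0,\infty)$, and $|\psi|\le d$. Let $\mu$ be the Lebesgue–Stieltjes measure of $x\mapsto\psi(4\sqrt x)/(2d)$. It has mass at most one and does not depend on $T$. Define
$$c_-:=\delta^2\sqrt T,\qquad c_+:=4\sqrt T,\qquad\Delta(y):=W_{c_+}(By)-W_{c_-}(By)\ge0 .$$
Since $c_-=4\sqrt{T/(16\log^{16}T)}$, we have
$$\kappa:=\int\Delta\,d\nu\le2d\,\mu([T/\log^{17}T,T]).\tag{9}$$

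**Sharing the noise.** Call a round of a learning block *late* if its index satisfies $t\ge\delta T$, and *early* otherwise. Sums over learning rounds include both blocks. Set
$$\Xi:=\sum_{\text{learning}}(x^*(A_t)-z^*),\qquad\sigma:=\sum_{\text{late}}s_t,\qquad X:=\Xi/\sigma .$$
Since $\sigma/\sqrt T\to2\sqrt2$, we have $2\sqrt T\le\sigma\le3\sqrt T$.

Say that a random vector $e$ is *small at scale $s$* if $\|e\|_2\le Cs$ and $\mathbb E|Je|\le Cs\sqrt\delta$. When small vectors are added, their scales add.

We use the following result of Zhai (2018, Theorem 1.1). If $V_1,\dots,V_k$ are i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$ and $|V_i|\le\beta$, then the 2-Wasserstein distance between $k^{-1/2}\sum_iV_i$ and $\mathcal N(0,\Sigma)$ is at most $5\sqrt d\,\beta(1+\log k)/\sqrt k$.

We also use two comparisons of measures, both immediate from the densities:
$$\nu(\cdot-y_0)\le e^{|y_0|}\nu,\qquad\mathcal N(y_0,\alpha^2I)\le Ce^{|y_0|}\nu\quad\text{for }\alpha\in[1/5,1/2].\tag{10}$$

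**Proposition B.1.** *On an extension of the probability space, each late round has a random vector $u_t$ such that $e_t:=\xi_t+u_t-s_tX$ is small at scale $s_t$ and*
$$\mathbb Eg(z_t+u_t)\ge s_t\big\{\mathbb EW_{c_-}(X)-C(\kappa+\sqrt\delta)\big\}.\tag{11}$$
*Moreover,*
$$\mathbb E[W_{c_+}(X)-W_{c_-}(X)]\le C(\kappa+\sqrt\delta).\tag{12}$$

*Proof.* Fix a late round. Since $t\ge T/\log^4T$, we have $s_t\log T\le\sqrt\delta$ and $s_t/\delta^2\le\sqrt\delta$.

*Step 1: Coupling.* Write $\Xi=t\xi_t+R$. The vector $R$ is a sum of $N-t\ge n$ centered terms and is independent of the block's first $t$ menus. Apply Zhai's theorem separately to $t\xi_t$ and $R$, with independent auxiliary randomness. We obtain standard Gaussian vectors $Y_1,Y_2$ such that $Y_2$ is independent of $(A_1,\dots,A_t,Y_1)$ and
$$\|\sqrt t\,\xi_t-BY_1\|_2+\|R/\sqrt{N-t}-BY_2\|_2\le C\sqrt\delta .\tag{13}$$
Put $\alpha_1:=\sqrt t/\sigma$ and $\alpha_2:=\sqrt{N-t}/\sigma$. Then $\alpha_2\ge1/5$, $\alpha_1^2+\alpha_2^2\le1/4$, and
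$$\|X-B(\alpha_1Y_1+\alpha_2Y_2)\|_2\le C\sqrt\delta .\tag{14}$$
By (10), $\mathbb E\Delta(\alpha_1Y_1+\alpha_2Y_2)\le C\kappa$. Since each $W_c$ is 1-Lipschitz, (14) now gives (12).

Define $Y:=(\alpha_1-1)Y_1+\alpha_2Y_2$ and $u_t:=s_tB_tY$. Then
$$e_t/s_t=(\sqrt t\,\xi_t-BY_1)+(B_t-B)Y+\{B(\alpha_1Y_1+\alpha_2Y_2)-X\}.$$
The first and last terms are controlled by (13) and (14). For the middle term, use $|B_t-B|\le2$, Lemma A.4(3), and Cauchy–Schwarz. This shows that $e_t$ is small at scale $s_t$.

*Step 2: The average shortfall.* Define
$$r(y):=W_3(\xi_t+s_tB_ty)+\eta_t-g(z_t+s_tB_ty).$$
This function depends only on $A_1,\dots,A_t$, and it is nonnegative by (6). Since $\nu$ is rotation invariant, $B_ty$ and $\Sigma_t^{1/2}y$ have the same law under $\nu$. Compare $z_t$ with $z_t^*$ in the definition of $z_t$, and apply (5) and (6). This gives
$$\int r\,d\nu\le\int(W_3-W_\delta)(\xi_t+s_tB_ty)\,\nu(dy)+\eta_t+2\delta H_t .\tag{15}$$

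Let $p:=s_tB(Y_1+y)$ and $e:=s_t(B_t-B)y$. The argument in (15) equals $p+e+s_t(\sqrt t\,\xi_t-BY_1)$. Superadditivity gives
$$W_3(p+e)\le W_4(p)-W_1(-e),\qquad W_\delta(p+e)\ge W_{\delta/2}(p)+W_{\delta/2}(e).$$
Since $4\sqrt t\le c_+$ and $\delta\sqrt t/2\ge c_-$, scaling and monotonicity give
$$W_4(p)-W_{\delta/2}(p)\le s_t\Delta(Y_1+y).$$
Apply Lemma A.1 to the two terms involving $e$, and integrate using (10). We obtain
$$\int r\,d\nu\le s_te^{|Y_1|}\kappa+E_t,\tag{16}$$
where
$$E_t:=Cs_t|J(B_t-B)|+Cs_t^2/\delta^2+2s_t|\sqrt t\,\xi_t-BY_1|+\eta_t+2\delta H_t .$$
Lemmas A.2 and A.4, inequality (13), and $\delta\sqrt{\log T}\le\sqrt\delta$ give $\|E_t\|_2\le Cs_t\sqrt\delta$.

*Step 3: The actual shortfall.* Given $(A_1,\dots,A_t,Y_1)$, the vector $Y$ has law $\mathcal N((\alpha_1-1)Y_1,\alpha_2^2I)$. Because $r\ge0$, we may apply (10). Together with (16) and Cauchy–Schwarz, this gives
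$$\mathbb Er(Y)\le C\,\mathbb E\Big[e^{|Y_1|}\int r\,d\nu\Big]\le Cs_t(\kappa+\sqrt\delta).$$
Finally,
$$g(z_t+u_t)\ge W_3(s_tX+e_t)-r(Y)\ge W_2(s_tX)+W_1(e_t)-r(Y).$$
Here $W_2(s_tX)=s_tW_{2\sqrt t}(X)\ge s_tW_{c_-}(X)$. Lemma A.1 gives $\mathbb EW_1(e_t)\ge-Cs_t\sqrt\delta$. Taking expectations proves (11). ∎

**Summing over the learning blocks.** Set $u_t:=0$ in early rounds, and let $e_*:=S-\sum_{\text{learning}}(z_t+u_t)$. We have $\tau-\delta N\ge\delta T$. Superadditivity therefore gives, on every sample path,
$$G(S;N,\tau)\ge\sum_{\text{learning}}g(z_t+u_t)+W_{\delta T}(e_*).\tag{17}$$
Using $\sum_{\text{late}}s_tX=\Xi$, we can write
$$e_*=M-\sum_{\text{early}}\xi_t-\sum_{\text{late}}e_t,\qquad M:=\sum_{\text{learning}}\{v_t-x^*(A_t)-z_t+z_t^*\}.$$
Lemmas A.3 and A.4(2) give $\mathbb E|M|^2\le CT$ and $\mathbb E|JM|^2\le C(\delta T+\sqrt T)\le C\delta T$. Also, $\|\sum_{\text{early}}\xi_t\|_2\le C\sqrt{\delta T}$. Thus $e_*$ is small at scale $\sqrt T$, and Lemma A.1 gives
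$$\mathbb EW_{\delta T}(e_*)\ge-C\sqrt{\delta T}-C/\delta^2\ge-C\sqrt{\delta T}.$$
By Lemma A.4(1), the early terms in (17) contribute at least $-C\sqrt{\delta T}$ in expectation. Applying Proposition B.1 to the late terms yields
$$\mathbb EG(S;N,\tau)\ge\sigma\,\mathbb EW_{c_+}(X)-C\sqrt T(\kappa+\sqrt\delta).$$

**The hindsight optimum.** Apply (5) to all $T$ menus. This gives $\mathrm{OPT}\le W_{2T}(T\xi_T)+T\eta_T$. We have $\|T\xi_T-\Xi\|_2\le\sqrt\tau$ and
$$W_{2T}(\Xi)=\sigma W_{2T/\sigma}(X)\le\sigma W_{c_+}(X).$$
Since $\tau\le3\delta T+2$ and $T\,\mathbb E\eta_T\le C\log T$, we conclude that
$$\mathbb E\,\mathrm{OPT}-\mathbb EG(S;N,\tau)\le C\sqrt T(\kappa+\sqrt\delta).\tag{18}$$

**The final block.** Condition on the learning blocks. The function $F(z):=Tf((S+\tau z)/T)$ is concave and $\tau$-Lipschitz, and $\max_KF=G(S;N,\tau)$. Take a selection whose mean maximizes $F$ over $K$. Its sample mean lies in $K_t$ and is within expected distance $s_t$ of that maximizer. Hence $\mathbb EF(z_t)\ge G(S;N,\tau)-\tau s_t$. By concavity and Lemma A.3,
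$$\mathbb E\,\mathrm{ALG}\ge\frac1\tau\sum_{t\le\tau}\mathbb EF(z_t)-\mathbb E\Big|\sum_{t\le\tau}(v_t-z_t)\Big|\ge G(S;N,\tau)-3\sqrt\tau .$$
Averaging over the learning blocks and applying (18) and (9) proves Theorem 4.1. ∎

## Appendix C: Proof of Theorem 4.2

We use the rescaling of Section 4.1. Constants may now depend on $m$ and $b_{\min}$. Let $V(\beta):=\max\{r:(r,a)\in K,\ a\le\beta\}$. The following guarantee is due to Balseiro et al. (2023). We include its short proof.

**Lemma C.1.** *For $\beta\in[b_{\min}/2,1]^m$, dual descent earns expected reward at least $\tau V(\beta)-C\sqrt\tau$ in $\tau$ rounds and consumes at most $\tau\beta$.*

*Proof.* Start with $p_1=0$. In round $t$, choose $(r_t,a_t)\in A_t$ maximizing $r-\langle p_t,a\rangle$, and set $p_{t+1}:=(p_t+\tau^{-1/2}(a_t-\beta))_+$. Let $\theta\ge0$ be the first time at which some resource has less than one unit left, or $\tau$ if there is no such time. Play $0$ after time $\theta$. This policy is feasible.

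Given the past, the mean of $r_t-\langle p_t,a_t-\beta\rangle$ is $\max_K\{r-\langle p_t,a-\beta\rangle\}\ge V(\beta)$. Optional stopping gives
$$\mathbb E\sum_{t\le\theta}r_t\ge V(\beta)\,\mathbb E\theta+\mathbb E\sum_{t\le\theta}\langle p_t,a_t-\beta\rangle .$$
Telescoping $|p_t-p|^2$ gives, simultaneously for all $p\ge0$,
$$\sum_{t\le\theta}\langle p_t-p,a_t-\beta\rangle\ge-\tfrac12\sqrt\tau\,(|p|^2+m).$$
If $\theta=\tau$, take $p=0$. Otherwise, let $i$ be a resource that caused the stop, and take $p$ to be $1/\beta_i$ times the $i$th coordinate vector. Then $\sum_{t\le\theta}\langle p,a_t-\beta\rangle\ge\tau-\theta-1/\beta_i$. Since $V(\beta)\le1$, the claim follows. ∎

*Proof of Theorem 4.2.* Write $\gamma:=b_{\min}/8$. The function (2) is concave and 1-Lipschitz. Its hindsight optimum is at least $\gamma\,\mathrm{OPT}$, where $\mathrm{OPT}$ now denotes the budget benchmark. Inequality (18) is unchanged when a constant is added to $f$, so it gives
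$$\gamma\,\mathbb E\,\mathrm{OPT}-\mathbb EG(S;N,\tau)\le C\sqrt T(\kappa+\sqrt\delta).\tag{19}$$

We use one scaling observation twice. Suppose $(r,a)$ lies in $K$ or $K_t$, let $\beta>0$ be a budget vector, and put $w:=\max_i(a_i-\beta_i)_+$. Both sets are convex and contain $0$. Dividing $(r,a)$ by $1+w/\beta_{\min}$ therefore gives a point of the same set with consumption at most $\beta$ and reward at least $r-w/\beta_{\min}$.

First apply this with $\beta=b$ to the point $q=(z_t+\delta z)/(1+\delta)\in K_t$ that attains $g_t(z_t)$. We obtain $\max_{K_t}f\ge f(q)+3w/8$. Lemma A.4(1) then gives $w\le Cs_t$. Consumptions are nonnegative, so $z_t$ consumes at most $(1+\delta)b_i+Cs_t$ of resource $i$. Since $\tau-\delta N\ge2\tau/3$,
$$Tb_i-S_i^a\ge\tfrac23\tau b_i-C\sqrt T-\Big|\sum_{\text{learning}}(v_t-z_t)\Big| .$$
Let $\mathcal E:=\{Tb-S^a\ge\tau b/2\}$. Lemma A.3 and Markov's inequality give $\mathbb P(\mathcal E^c)\le CT/\tau^2$.

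On $\mathcal E$, every recommendation in the learning blocks is feasible. The final block applies Lemma C.1 with
$$\beta_i:=\min\{1,(Tb_i-S_i^a)/\tau\}\ge b_{\min}/2 .$$
For $z=(r,a)\in K$, the scaling observation gives $\gamma r-w/4\le\gamma V(\beta)$. Hence
$$Tf((S+\tau z)/T)=\gamma S^r+\tau(\gamma r-w/2)\le\gamma\{S^r+\tau V(\beta)\}.$$
Thus $G(S;N,\tau)\le\gamma\{S^r+\tau V(\beta)\}$ on $\mathcal E$. Off $\mathcal E$, we have $G(S;N,\tau)\le\gamma T$, and the reward is nonnegative. Therefore
$$\gamma\,\mathbb E\,\mathrm{ALG}\ge\mathbb EG(S;N,\tau)-C\sqrt\tau-CT^2/\tau^2 .$$
Since $T^2/\tau^2\le\delta^{-2}\le C\sqrt{\delta T}$, the theorem follows from (19) and (9). ∎

## Appendix D: Proof of Theorem 5.1

**The instances.** Fix a nondecreasing function $\omega:[0,1]\to[0,1/4]$, and let $b=(1/4,1/4)$. Each request is accepted or rejected. There are three types.

- For each $i\in\{1,2\}$, with probability $1/4$, a *unit request* has reward 1 and consumes one unit of resource $i$.
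- With probability $1/2$, a *mixed request* has consumption $(\theta,1-\theta)$ and reward $\frac14+\theta(1-\theta)-\omega(U)$. Here $\theta$ and $U$ are independent and uniform on $[0,1]$.

**Lemma D.1.** *There are absolute constants $c,C,\varepsilon_0,T_0>0$ with the following property. Let $T\ge T_0$ and $T^{-1/2}\le\varepsilon\le\varepsilon_0$, and set*
$$u_0:=\varepsilon^2T^{-1/2},\qquad u_1:=\varepsilon^{-2/3}T^{-1/2},\qquad u_2:=\varepsilon^{-1}T^{-1/2}.$$
*If $\omega(u_2)-\omega(u_0)\le\varepsilon$, then*
$$\mathrm{Reg}^*(T)\ge\sqrt T\,\big[c\{\omega(u_2)-\omega(u_1)\}-C\varepsilon^{7/6}\big].$$

*Proof.* Put $\Gamma:=\omega(u_2)-\omega(u_1)\le\varepsilon$. Let $N_i$ be the number of unit requests for resource $i$, let $Z_i:=T/4-N_i$, and let $Z:=Z_1+Z_2$. By the central limit theorem, the event
$$\mathcal B:=\{Z_1,Z_2\in[\sqrt T,2\sqrt T]\}$$
has probability bounded below by a positive absolute constant for large $T$.

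*Step 1: Prices.* On $\mathcal B$, define $\theta_0:=Z_1/Z\in[1/3,2/3]$ and
$$p_1:=\tfrac14+(1-\theta_0)^2-\omega(u_1),\qquad p_2:=\tfrac14+\theta_0^2-\omega(u_1).$$
Both prices lie in $[1/9,8/9]$. For a mixed request, the price of its consumption minus its reward is
$$\ell:=(\theta-\theta_0)^2+\omega(U)-\omega(u_1).$$
Put $\Phi:=N_1+N_2+p_1Z_1+p_2Z_2$. Suppose a feasible allocation rejects $R_i$ unit requests for resource $i$ and leaves $I_i$ units of that resource idle. Its mixed requests then consume $Z_i+R_i-I_i$ of resource $i$. Its reward is therefore
$$\Phi-\sum_i\{(1-p_i)R_i+p_iI_i\}-\sum_{\text{accepted mixed}}\ell .\tag{20}$$
The same identity holds, with weights, for fractional allocations.

*Step 2: The hindsight allocation.* Condition on all request types. On $\mathcal B$, at least $T/2$ requests are mixed. Consider those with $U\le u_1$. Each of the intervals $[\theta_0-\varepsilon^{3/5},\theta_0)$ and $[\theta_0,\theta_0+\varepsilon^{3/5}]$ contains a binomial number of their directions $\theta$. Its mean is at least $\frac12\varepsilon^{-1/15}\sqrt T\ge10\sqrt T$ when $\varepsilon_0$ is small.

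By Chebyshev's inequality, both counts are at least $\lceil4\sqrt T\rceil$ with conditional probability at least $1/2$. Let $\mathcal B'\subset\mathcal B$ be this event. Then $\mathbb P(\mathcal B')\ge c_0$ for an absolute constant $c_0>0$.

On $\mathcal B'$, accept all unit requests. Since $Z\le4\sqrt T$, we can also accept fractions of the two groups with total weight $Z$ and mean direction $\theta_0$. This uses exactly the remaining capacity. Each of these requests has $\ell\le\varepsilon^{6/5}$, so (20) gives
$$\mathrm{OPT}\ge\Phi-4\varepsilon^{6/5}\sqrt T .\tag{21}$$

*Step 3: The online allocation.* Call a mixed request *favorable* if $u_0\le U<u_2$ and $|\theta-\theta_0|\le\sqrt\varepsilon$. By the hypothesis on $\omega$:

- a favorable request has $\ell\ge\Gamma-\varepsilon$;
- a request with $U<u_0$ has $\ell\ge\Gamma-1$;
- every other mixed request has $\ell\ge\Gamma$.

Fix an online policy, and write $R:=R_1+R_2$ and $I:=I_1+I_2$ for its allocation. On $\mathcal B$, it accepts $Z+R-I$ mixed requests. This number lies between $2\sqrt T-I$ and $4\sqrt T+R$.

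Let $n_0$ count all mixed requests with $U<u_0$. Let $n_1$ count the favorable requests among the first $\lceil4\sqrt T\rceil$ mixed requests that the policy accepts. In total, it accepts at most $n_1+R$ favorable requests. Taking $\varepsilon_0\le1/9$, equations (20) and (21) give, on $\mathcal B'$,
$$\begin{aligned}\mathrm{OPT}-\mathrm{ALG}&\ge\frac{R+I}9+\Gamma(2\sqrt T-I)-\varepsilon(n_1+R)-n_0-4\varepsilon^{6/5}\sqrt T\\&\ge2\Gamma\sqrt T-\varepsilon n_1-n_0-4\varepsilon^{6/5}\sqrt T .\end{aligned}\tag{22}$$

*Step 4: Few accepted requests are favorable.* Let $k:=\lceil\varepsilon^{2/3}T\rceil$. Given all request types, on $\mathcal B$ the expected number of favorable requests in the last $k$ rounds is at most $2k\sqrt\varepsilon\,u_2\le4\varepsilon^{1/6}\sqrt T$.

Next, consider a mixed request accepted before the last $k$ rounds. Condition on the history through round $T-k$, and on which of the last $k$ rounds carry unit requests. Let $k'$ be the number of these rounds. Then $Z$ is fixed, and $Z_1$ is a constant minus a $\mathrm{Bin}(k',1/2)$ variable.

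For $\mathcal B$ to hold and the request to be favorable, $Z_1$ must lie in a fixed interval of length at most $8\sqrt{\varepsilon T}$. This interval contains at most $9\sqrt{\varepsilon T}$ possible values, each of probability at most $(k'+1)^{-1/2}$. Since $k'\sim\mathrm{Bin}(k,1/2)$ independently of the history, $\mathbb E(k'+1)^{-1/2}\le\sqrt{2/k}$. Given the history, the probability is therefore at most $13\varepsilon^{1/6}$.

At most $\lceil4\sqrt T\rceil$ such requests can count toward $n_1$, and the history determines which they are. Hence $\mathbb E[n_1\mathbf 1_{\mathcal B}]\le C\varepsilon^{1/6}\sqrt T$. Also, $\mathbb En_0\le Tu_0=\varepsilon^2\sqrt T$. Integrate (22) over $\mathcal B'$, and use $\mathrm{OPT}\ge\mathrm{ALG}$ on its complement. This proves the lemma with $c=2c_0$. ∎

*Proof of Theorem 5.1(a).* Choose positive numbers $\varepsilon_j\le\varepsilon_0$ with $\sum_j\varepsilon_j\le1/4$ and $C\varepsilon_j^{1/6}\le c/2$. Choose integers $T_j\ge\max\{T_0,\varepsilon_j^{-2}\}$ increasing so quickly that $R(T_j)\le c\varepsilon_j\sqrt{T_j}/2$ and the intervals $[\varepsilon_j^2T_j^{-1/2},\varepsilon_j^{-1}T_j^{-1/2}]$ are disjoint. Define
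$$\omega(u):=\sum_j\varepsilon_j\mathbf 1\{u\ge\varepsilon_j^{-1}T_j^{-1/2}\}.$$
For $(T,\varepsilon)=(T_j,\varepsilon_j)$, both increments of $\omega$ in Lemma D.1 equal $\varepsilon_j$. Thus $\mathrm{Reg}^*(T_j)\ge c\varepsilon_j\sqrt{T_j}/2\ge R(T_j)$. ∎

*Proof of sufficiency in Theorem 5.1(b).* We first replace $\rho$ by a more regular function. For $x\ge3$, put
$$q_0(x):=\rho(\lfloor e^x\rfloor),\qquad q(x):=x^{-2}\Big(1+\int_3^xy\,q_0(y)\,dy\Big).$$
Condition (3) gives $\int_3^\infty q_0(x)/\log x\,dx<\infty$. Since $\int_y^\infty dx/(x^2\log x)\le1/(y\log y)$, Tonelli's theorem gives
$$\int_3^\infty\frac{q(x)}{\log x}\,dx<\infty .\tag{23}$$

For $x\ge6$, monotonicity of $q_0$ gives $q(x)\ge q_0(x)/3$. Consequently, almost everywhere on this range,
$$|(\log q)'(x)|=\Big|-\frac2x+\frac{q_0(x)}{xq(x)}\Big|\le\frac2x .\tag{24}$$
Thus $q\ge q(x)/4$ on $[x/2,x]$ for $x\ge12$, and (23) implies $q(x)=O((\log x)/x)$. In particular, $x^{-2}\le q(x)\le x^{-1/2}$ for large $x$.

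With $c$ from Lemma D.1, define
$$\omega(e^{-x/2}):=\frac{16}c\int_{\max\{x,x_0\}}^\infty\frac{q(y)}{\log y}\,dy\quad(x\ge0),\qquad\omega(0):=0 .$$
Here $x_0\ge3$ is large enough that $\omega\le1/4$. This function is nondecreasing.

For a large horizon $T$, set $x:=\log T$ and $\varepsilon:=q(x)^{9/10}$. Then $T^{-1/2}\le\varepsilon\le\varepsilon_0$, and $L:=\log(1/\varepsilon)$ lies in $[0.45\log x,\,1.8\log x]$. The points $u_0,u_1,u_2$ of Lemma D.1 equal $e^{-y/2}$ for
$$y=x+4L,\qquad y=x-\tfrac43L,\qquad y=x-2L,$$
respectively. By (24), $q(y)/\log y=(1+o(1))\,q(x)/\log x$ uniformly over $y\in[x-2L,x+4L]$. Hence, for large $T$,
$$\omega(u_2)-\omega(u_0)=O(q(x))\le\varepsilon,\qquad\omega(u_2)-\omega(u_1)\ge(0.3-o(1))\frac{16}c\,q(x)\ge\frac4c\,q(x).$$
Finally, $\varepsilon^{7/6}=q(x)^{21/20}=o(q(x))$. Lemma D.1 gives
$$\mathrm{Reg}^*(T)\ge3q(\log T)\sqrt T\ge\rho(T)\sqrt T$$
for all large $T$. ∎
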